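\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Regret Trade-offs for Adversarial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal regret, leading constant included, of the
$K$-armed bandit problem against an adaptive adversary. With many arms
and $T\gg K\ln K$ rounds, the minimax expected regret is
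$(1+o(1))\sqrt{KT\ln K/2}$, which is $\sqrt K$ times its value under full
information. For arbitrary $K$ and $T$ it is given, up to $O(\sqrt{KT})$,
by the extremal curve in Pinsker's inequality.

Our main result describes the trade-offs between the regrets to the
individual arms, for every $K\ge2$. For small $\delta$ and sublinear
regrets, and up to a factor $1+o(1)$, a player can keep the regret to
every arm $j$ below $R_j$ with probability $1-\delta$ if and only if
\[
R_j\ \ge\ \sum_{i\ne j}b_i+\frac{T\ln(1/\delta_j)}{8b_j}\qquad\text{for all }j,
\]
for some positive $b_j$ and $\delta_j$ with $\sum_j\delta_j\le\delta$.
For two arms the optimal curve is the hyperbola
$R_1R_2=\frac T2\ln\frac1\delta$.

The lower bounds come from an adversary that hides many good arms while
showing the player pure noise. The algorithm rests on a Hoeffding lemma
for importance-weighted estimates that holds at every sampling probability.
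\end{abstract}

\section{Introduction}

A player faces $K\ge2$ arms for $T$ rounds. In round $t$ an adversary sets
rewards $r_t\in[0,1]^K$. The player draws an arm $A_t$ from a distribution
$p_t$, collects $r_{t,A_t}$, and sees nothing else. The adversary is
{\em adaptive}: it knows the algorithm and all earlier draws, and it may
use private randomness, but it does not know $A_t$ when it sets $r_t$.
The {\em regret} to arm $j$ is
\[
\Reg_j=\sum_{t=1}^T\big(r_{t,j}-r_{t,A_t}\big).
\]
One may think of a trader who tries one of $K$ strategies each day, in a
market that reacts to past trades.

If the whole vector $r_t$ is revealed after each round, this is the
experts problem, and much is known about its exact solution. Cover
\cite{cover} solved the case of two experts. With many experts the optimal
regret is asymptotically $\sqrt{T\ln K/2}$ \cite{cfhhsw,plg}. Andoni and
Panigrahy \cite{ap} argued that such constants matter, because the regret
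is often as large as the payoff itself. They also asked for the whole
trade-off curve between the regrets to different experts, and computed it
for two experts with discounted payoffs.

With bandit feedback, the classical guarantee is regret
$O(\sqrt{KT\ln(K/\delta)})$ with probability $1-\delta$
\cite{acfs,plg}. Its proof estimates the total reward of each arm, adds a
confidence bonus, and takes a union bound over the arms. Each of these
steps looks wasteful, and so it is not clear that the optimal algorithm
should have this form.

We show that it does, once the estimates are centered correctly. In
particular, an adaptive adversary can make the union bound tight. This
gives the minimax regret with its leading constant, and the optimal
trade-offs for any number of arms.

\subsection{Statement of Results}

Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may
change from line to line. The player knows $T$. Let
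\[
V(K,T)=\inf_{\text{algorithm}}\ \sup_{\text{adversary}}\ \E\max_j\Reg_j .
\]
Write $\kl(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$, and define
\[
\psi(\ell)=\sup\{y-x:\ x,y\in(0,1),\ \kl(x,y)\le\ell\}.
\]
This is the best possible form of Pinsker's inequality \cite{fht}. The
choice $x=1/2$ and the usual form of that inequality give
\begin{equation}\label{eq:psi}
\tfrac12\sqrt{1-e^{-2\ell}}\ \le\ \psi(\ell)\ \le\ \min\{1,\sqrt{\ell/2}\}.
\end{equation}

\begin{theorem}\label{thm:value}
For all $K\ge2$ and $T\ge1$,
\[
V(K,T)=T\,\psi\!\left(\frac{K\ln K}{T}\right)+O(\sqrt{KT}).
\]
In particular, if $K\to\infty$ and $T/(K\ln K)\to\infty$, then
$V(K,T)=(1+o(1))\sqrt{KT\ln K/2}$.
\end{theorem}

By \eqref{eq:psi}, the first term dominates whenever $K\to\infty$ and
$T/K\to\infty$. The theorem thus also describes the transition from linear
to sublinear regret, which occurs at $T=\Theta(K\ln K)$.

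\paragraph{Trading off regrets between the arms.}
Call $R\in\R^K$ {\em $\delta$-feasible} if some algorithm ensures, against
every adversary, that
\[
\Pr[\Reg_j\le R_j\text{ for all }j]\ge1-\delta .
\]
For $b\in(0,\infty)^K$ put $B_j=\sum_{i\ne j}b_i$, and define
\begin{equation}\label{eq:Phi}
\Phi(R)=\inf_{b}\ \sum_{j=1}^K\exp\left(-\frac{8b_j(R_j-B_j)}{T}\right).
\end{equation}
Up to a small rescaling of $R$, this is the optimal probability of failure.

\begin{theorem}[Main]\label{thm:main}
There is a constant $C$ with the following property. Let $K\ge2$ and
$0<\eps\le1/C$. Suppose that $\ln(1/\delta)\ge\eps^{-2}$ and
$K\ln(K/\delta)\le\eps^4T$, and let $R\in[0,\eps^2T]^K$.

If $\Phi(R)\le\delta$, then $(1+C\eps)R$ is $\delta$-feasible.

Conversely, if $R$ is $\delta$-feasible, then $\Phi((1+C\eps)R)\le\delta$.
\end{theorem}

The hypotheses say that the confidence is high and that the regrets are
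sublinear. The error does not depend on $K$ or on the ratios between the
$R_j$. Calling the terms of \eqref{eq:Phi} $\delta_j$, we can write the
optimal regret vectors as
\[
R_j=\sum_{i\ne j}b_i+\frac{T\ln(1/\delta_j)}{8b_j},\qquad\sum_j\delta_j=\delta .
\]
Here $b_i$ is the amount that the player is prepared to lose by exploring
arm $i$. The regret to arm $j$ is the amount spent on the other arms, plus
the advantage of arm $j$ that may escape an exploration budget of $b_j$.

\paragraph{Two arms.}
For $K=2$ the curve is explicit. The following is a bandit counterpart of
the trade-offs for two experts in \cite{ap,koolen}.

\begin{corollary}\label{cor:two}
Under the hypotheses of Theorem~\ref{thm:main} with $K=2$, the pair
$(R_1,R_2)$ is $\delta$-feasible if
$R_1R_2\ge(1+C\eps)\frac T2\ln\frac1\delta$. It is not $\delta$-feasible if
$R_1R_2\le(1-C\eps)\frac T2\ln\frac1\delta$.
\end{corollary}

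\paragraph{Equal regrets.}
When all arms are treated alike, it is enough that $K/\delta$ be large.

\begin{theorem}\label{thm:quantile}
Let $K\ge2$, $\delta\le1/4$ and $\eps\le1/2$. Suppose that
$\ln(K/\delta)\ge\eps^{-2}$ and $K\ln(K/\delta)\le\eps^4T$. The best bound
on $\max_j\Reg_j$ that can be guaranteed with probability $1-\delta$ is
\[
(1+O(\eps))\sqrt{\tfrac12(K-1)\,T\ln(K/\delta)} .
\]
\end{theorem}

One algorithm, with different parameters, gives all the upper bounds. In
each round it solves one monotone equation in one variable and evaluates
$O(K)$ explicit expressions. We have not optimized the constants in the
error terms. They are large, so these are asymptotic results and not
numerical bounds for small $K$ and moderate $\delta$.

\subsection{Related Work}

Under full information, minimax strategies are known, exactly or in the
limit of a long horizon, for up to five experts
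\cite{cover,gps,abg,bez,cd}. The case of two experts has also been solved
with discounting \cite{ap} and with an unknown horizon \cite{hlpr}. Unequal
regrets to different experts were studied in \cite{ekmw,kp,ap,koolen}.

The adversarial bandit problem is due to Auer et al.\ \cite{acfs}, whose
algorithm Exp3.P introduced the optimistic estimates that we refine. The
smallest earlier coefficient of $\sqrt{KT\ln K}$ that we know of is
$2\sqrt2$, for Neu's Exp3-IX \cite{neu}. This is four times the optimal
one. Gerchinovitz and Lattimore \cite{gl} proved a lower bound of order
$\sqrt{KT\ln(1/\delta)}$. Bacchiocchi, Cesari and Colomboni \cite{bcc}
recently studied the minimax order of the high-probability regret against
adaptive adversaries for $m$-set bandits, which include our problem as the
case $m=1$. We claim no novelty for the order $\sqrt{KT\ln(K/\delta)}$.

If the rewards are fixed in advance, or if one measures the pseudo-regret
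$\max_j\E\,\Reg_j$, then the logarithm disappears and the optimal order is
$\sqrt{KT}$ \cite{ab}. Zimmert and Lattimore \cite{zl}obtain $\sqrt{2KT}+O(K)$ in that setting. Lattimore \cite{lat}
characterized the trade-offs between expected regrets, up to constant
factors for stochastic bandits and up to logarithmic factors for
adversarial ones. A sum over the other arms, as in \eqref{eq:Phi}, already
appears in his condition. For the identification of a good arm in
stochastic bandits, an algorithm with the Hoeffding constant is given in
\cite{hks}. Our results concern the realized regret against adaptive
adversaries, and do not give the constants in these other settings.

Our algorithm uses the square-root potential of Audibert and Bubeck
\cite{ab}. Centering the estimates at $1/2$ to reduce their variance is an
idea from \cite{zl}; we need a center that moves with the sampling
probability. Our adversary is similar in spirit to Kyle's insider
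\cite{kyle}, who trades so that the order flow looks like noise.

\section{Optimal Adversaries}\label{sec:lower}

This section contains the lower bounds. The {\em transcript} is the list of
arms pulled and rewards seen so far, and $\cF$ denotes the final
transcript. We may assume that $p_t$ is a function of the transcript, by
replacing it with the conditional law of $A_t$. The adversary can then
compute $p_t$. Let $n_j$ be the total number of pulls of arm $j$.

The adversary will fix {\em apparent means} $z_{t,j}$, which are functions
of the transcript before round $t$. It secretly lifts some arms above their
apparent means, and lowers the others just enough to conceal this. If arm
$j$ is lifted by $d$, the likelihood ratio of its observed rewards is
\[
\Lambda_{t,j}(d)=\prod_{s\le t:\,A_s=j}
\left(1+\frac{d\,(r_{s,j}-z_{s,j})}{z_{s,j}(1-z_{s,j})}\right).
\]
Given a finite set $\cD_j$ of lifts, let $\bar\Lambda_{t,j}$ be the average
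of $\Lambda_{t,j}(d)$ over $d\in\cD_j$, and let
$\Lambda_j^*=\max_{0\le t\le T}\bar\Lambda_{t,j}\ge1$.

\begin{lemma}\label{lem:hide}
Let $0<a\le1/2$ and $\cD_j\subset(0,\Delta_j]$, and suppose that always
$2a\Delta_j\le z_{t,j}<1-\Delta_j$. There is an adversary with rewards in
$\{0,1\}$, which keeps for each arm a hidden state in
$\cD_j\cup\{\mathrm{dead}\}$, such that:
\begin{enumerate}
\item[(a)] Given the past transcript and $A_t$, the observed reward has
mean $z_{t,A_t}$. Also $\E\ln\Lambda^*_j\le1$.
\item[(b)] Given $\cF$, the states and rewards of different arms are
independent.
\item[(c)] Given $\cF$, arm $j$ has had state $d$ throughout with
probability $a\Lambda_{T,j}(d)/(|\cD_j|\Lambda^*_j)$.
\item[(d)] Given $\cF$ and all states, the unobserved rewards are
independent. The mean of an unobserved $r_{t,j}$ is $z_{t,j}+d$ in state
$d$, and at least $z_{t,j}-\Delta_j$ in the dead state.
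\end{enumerate}
\end{lemma}

\begin{proof}
The adversary keeps weights $q_j(d)$, with total $q_j\le a$, that are
functions of the transcript. Initially $q_j(d)=a/|\cD_j|$. Each arm
independently gets state $d$ with this probability, and is otherwise dead.
In round $t$ the rewards are drawn independently. Arm $j$ has mean
$z_{t,j}+d$ in state $d$. If it is dead, its mean is
\[
z_{t,j}-\frac{\sum_d d\,q_j(d)}{1-q_j}\ \in\ [z_{t,j}-2a\Delta_j,\ z_{t,j}].
\]
After arm $j$ is pulled, each $q_j(d)$ is multiplied by the new factor of
$\Lambda_{t,j}(d)$. If now $q_j>a$, a fresh coin makes the arm dead with
probability $1-a/q_j$, and in either case its weights are multiplied by
$a/q_j$. Dead arms stay dead.

The joint probability of a transcript, the states and the rewards is
$\prod_tp_{t,A_t}$ times one factor for each arm. The factor of an arm
depends on the other arms only through the transcript. This gives (b),
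after any number of rounds. An unobserved reward affects nothing else,
which gives (d).

We claim that $q_j(d)$ is the conditional probability of state $d$ given
the transcript. If this holds before round $t$, then $r_{t,j}$ has
conditional mean $z_{t,j}$, by the choice of the dead mean. The first
update is therefore Bayes' rule, and the second accounts for the coin. By
(b), the other arms need no update. This proves the claim and the first
part of (a).

By induction, the weights after round $t$ are
$a\Lambda_{t,j}(d)/(|\cD_j|\max_{s\le t}\bar\Lambda_{s,j})$, which gives
(c). Finally, $\bar\Lambda_{t,j}$ is a nonnegative martingale with respect
to the transcript, and it starts at $1$. So
$\Pr[\Lambda^*_j\ge x]\le1/x$, and $\E\ln\Lambda^*_j\le1$.
\end{proof}

We split the regret as $\Reg_j=U_j+D_j$, into a hidden part and a part
determined by the transcript:
\begin{equation}\label{eq:split}
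U_j=\sum_{t:A_t\ne j}(r_{t,j}-z_{t,j}),\qquad
D_j=\sum_t(z_{t,j}-z_{t,A_t})-\sum_{i\ne j}O_i .
\end{equation}
Here $O_i=\sum_{t:A_t=i}(r_{t,i}-z_{t,i})$ is the noise observed on arm $i$.

\subsection{Regret to the best arm}

A typical arm is pulled $T/K$ times. If its true mean is $y$ and its
apparent mean is $x$, it stays alive with probability about
$e^{-(T/K)\kl(x,y)}$. So some lifted arm should survive as long as
$\kl(x,y)<K\ln K/T$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:value}]
Let $\ell=K\ln K/T$ and $\eps=\min\{T/K,\ln K\}^{-1/2}$. By \eqref{eq:psi},
$T\psi(\ell)\le\sqrt{KT}/\eps$. Since $V\ge0$, we may assume $\eps\le1/10$.

Take $x_0,y_0$ with $\kl(x_0,y_0)\le\ell$ and
$y_0-x_0\ge(1-\eps)\psi(\ell)$. Put
$(x,y)=(1-4\eps)(x_0,y_0)+4\eps(\frac12,\frac12)$ and $\Delta=y-x$. As
$\kl$ is convex,
\[
x,y\in[2\eps,1-2\eps],\qquad \kl(x,y)\le(1-4\eps)\ell,\qquad
(1-5\eps)\psi(\ell)\le\Delta\le\psi(\ell).
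\]
Apply Lemma~\ref{lem:hide} with $z_{t,j}=x$, $\cD_j=\{\Delta\}$ and
$a=\eps$. Given $\cF$, arm $j$ survives with probability $\eps e^{-Y_j}$,
where $Y_j=\ln\Lambda^*_j-\ln\Lambda_{T,j}(\Delta)\ge0$.

By (a), $-\sum_j\ln\Lambda_{T,j}(\Delta)$ is a sum of $T$ independent
variables with mean $\kl(x,y)$. Each takes two values at distance at most
$\Delta/\eps$. So the standard deviation of the sum is at most
$\Delta\sqrt T/(2\eps)\le\sqrt K/(2\eps^2)\le K$. Hence
$\E(\sum_jY_j-T\kl(x,y))_+\le2K$. With probability at least $1-2\eps$,
\[
\sum_jY_j\le(1-4\eps)K\ln K+K/\eps\le(1-3\eps)K\ln K .
\]
The set $S=\{j:n_j\le\eps T\}$ has at least $K-1/\eps\ge(1-\eps)K$
elements. On the event above, Jensen's inequality gives
\[
\sum_{j\in S}\eps e^{-Y_j}\ \ge\ \frac{\eps K}2\,K^{-(1-2\eps)}
\ \ge\ \frac\eps2e^{2/\eps}\ \ge\ \frac1\eps .
\]
By (b), $S$ contains a survivor with probability at least
$1-2\eps-e^{-1/\eps}\ge1-3\eps$. Let $J$ be the first such arm, or $J=1$ if
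there is none. By (d),
\[
\E U_J\ge(1-3\eps)(1-\eps)\Delta T-3\eps\Delta T .
\]
Also $\E|D_J|\le\sum_i\E|O_i|\le\sum_i\sqrt{\E n_i}\le\sqrt{KT}$. Therefore
\[
\E\max_j\Reg_j\ge(1-12\eps)T\psi(\ell)-\sqrt{KT}\ge T\psi(\ell)-13\sqrt{KT}.
\qedhere
\]
\end{proof}

\subsection{Trade-offs}

For unequal regrets the adversary chooses a distribution $f$ on the arms,
and lowers the apparent mean of any arm that is played with probability
above $f_j$. A player who departs from $f$ pays for it in visible regret.
A player who follows $f$ leaves room for a hidden advantage in every arm.

\begin{proposition}\label{prop:lower}
Let $f$ be a distribution on the arms with positive entries. Let $L_j\ge1$
and $\delta=\sum_je^{-L_j}\le1/4$. Put
\[
\sigma_j=\sqrt{Tf_j(1-f_j)},\qquad
\gamma_j=\frac{\sqrt{L_j/2}}{\sigma_j},\qquad
W=\sum_j\gamma_j\sigma_j^2 .
\]
If $\gamma_je^{-L_j}$ is the same for all $j$, then every $\delta$-feasible
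$R$ satisfies
\[
\ip fR\ \ge\ W\Big(1-C\max_j\big(L_j^{-1/2}+\gamma_j\big)\Big).
\]
\end{proposition}

\begin{proof}
Fix an algorithm that achieves $R$. Let $\zeta=C_0\max_j\gamma_j$. The
absolute constant $C_0\ge1$ is chosen in Step 3, and no constant before
that point depends on it. Feasible vectors are nonnegative, so we may
assume $\zeta\le1/8$. Apply Lemma~\ref{lem:hide} with $a=1/2$,
$\Delta_j=(1-f_j)\gamma_j$, and
\[
z_{t,j}=\begin{cases}\frac12-\zeta&\text{if }p_{t,j}>f_j,\\[2pt]
\frac12+\zeta&\text{otherwise,}\end{cases}
\qquad
\cD_j=\Big\{\frac{k\Delta_j}{N_j}:1\le k\le N_j\Big\},\qquad
N_j=\big\lceil\sqrt{L_j}\,\big\rceil .
\]
Let $m_j=T-n_j$ and $e_j=|n_j-f_jT|$. We collect the error terms of arm $j$
in
\[
\cE_j=\sigma_j(1+\ln\Lambda^*_j)+\gamma_je_j+(1-f_j)|O_j|+\zeta\gamma_j\sigma_j^2 .
\]

\medskip\noindent{\em Step 1: the hidden part has a Gaussian tail.}
Fix an arm and drop the index $j$. We show that for all $s\in[0,1]$,
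\begin{equation}\label{eq:tail}
\Pr\big[\,fU>s\gamma\sigma^2-C_1\cE\ \big|\ \cF\,\big]\ \ge\
\exp(-s^2L-C_1\gamma\cE),
\end{equation}
with an absolute constant $C_1$. We use that $L=2\gamma^2\sigma^2$, that
$1/\sigma\le2\gamma$, and that
\begin{equation}\label{eq:sqrtm}
f\sqrt m\le\sigma+\sqrt e\le2\sigma+e/\sigma\le2\cE .
\end{equation}
Rounding $s$ up to a positive multiple of $1/N$ adds at most
$2\sqrt L\le C\gamma\cE$ to $s^2L$. So we may assume that $d=s\Delta$
belongs to $\cD$.

Each factor of $\Lambda_T(d)$ is $1+x$, where
$x=d(r-z)/(\frac14-\zeta^2)$ and $|x|\le d/(\frac12-\zeta)\le\frac13$.
Since $\ln(1+x)\ge x-x^2/2-|x|^3$,
\[
\ln\Lambda_T(d)\ \ge\ -5d|O|-2d^2n(1+C\zeta).
\]
In state $d$, the $m$ unobserved rewards have a product law $P$ with means
$z_t+d$. Let $Q$ be the product law with means $z_t+s\gamma$, which are
larger by $h=sf\gamma$. All these means lie within $2\zeta$ of $1/2$. So
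under $Q$, the variable $\ln(dQ/dP)$ has mean at most $2h^2m(1+C\zeta)$ and
variance at most $9h^2m$, while $U$ has mean $s\gamma m$ and variance at
most $m/4$. With $Q$-probability at least $1/2$, both variables are within
two standard deviations of their means. Hence
\[
P\big[U\ge s\gamma m-\sqrt m\big]\ \ge\
\tfrac12\exp\big(-2h^2m(1+C\zeta)-6h\sqrt m\big).
\]
Multiply this by the probability $\Lambda_T(d)/(2N\Lambda^*)$ of state $d$.
The main terms in the exponent add up to
\[
2d^2n+2h^2m=2s^2\gamma^2\big((1-f)^2n+f^2m\big)
\le2s^2\gamma^2(\sigma^2+e)\le s^2L+2\gamma^2e .
\]
Each of $\zeta L$, $\gamma^2e$, $d|O|$, $h\sqrt m$, $\ln(4N)$ and
$\ln\Lambda^*$ is at most $C\gamma\cE$. Finally,
$f(s\gamma m-\sqrt m)\ge s\gamma\sigma^2-3\cE$ and $\cE>0$. This proves
\eqref{eq:tail}.

\medskip\noindent{\em Step 2: the budgets must cover the hidden part.}
Call $\cF$ {\em good} if, given $\cF$, some budget is exceeded with
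probability at most $2\delta$. By Markov's inequality, $\cF$ is good with
probability at least $1/2$. Fix a good $\cF$ and let
$\pi_j=\Pr[\Reg_j>R_j\mid\cF]$. Then $\pi_j\le1/2$. By
Lemma~\ref{lem:hide}(b), $\sum_j\pi_j\le-\ln(1-2\delta)\le4\delta$. We
claim that for each arm,
\begin{equation}\label{eq:budget}
f(R-D)\ \ge\ \gamma\sigma^2-\pi\exp(L)/\gamma-C\cE .
\end{equation}
Let $y=\pi\exp(L)+C_1\gamma\cE$. If $y\le L$, take $s=1-y/L$ in
\eqref{eq:tail}. The right side is then at least
$\exp(-L+\pi\exp(L))>\pi$. Therefore
$f(R-D)\ge s\gamma\sigma^2-C_1\cE$, and
$s\gamma\sigma^2=\gamma\sigma^2-y/(2\gamma)$.

If $y>L$, use Lemma~\ref{lem:hide}(d) and Chebyshev's inequality: with
conditional probability at least $3/4$ we have $U\ge-\Delta T-\sqrt m$. As
$\pi\le1/2$, this and \eqref{eq:sqrtm} give
$f(R-D)\ge-\gamma\sigma^2-2\cE\ge\gamma\sigma^2-y/\gamma-2\cE$. So
\eqref{eq:budget} holds in both cases.

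The common value of $\gamma_je^{-L_j}$ is $\delta/\sum_i\gamma_i^{-1}$.
Hence $\sum_j\pi_je^{L_j}/\gamma_j\le4\sum_i\gamma_i^{-1}\le8\sum_i\sigma_i$.
Summing \eqref{eq:budget} over the arms, on every good transcript we have
\[
W-\ip fR\ \le\ \Xi:=\Big(C\sum_j\cE_j-\ip fD\Big)_+ .
\]
The left side is not random, so $W-\ip fR\le2\,\E\,\Xi$.

\medskip\noindent{\em Step 3: the visible part pays for departures from $f$.}
Write $n_j-f_jT=G_j+G'_j$, where $G_j$ and $G_j'$ are the sums of
$\one\{A_t=j\}-f_j$ over the rounds with $p_{t,j}>f_j$ and with
$p_{t,j}\le f_j$, respectively. By \eqref{eq:split},
\[
\ip fD=2\zeta\sum_jG_j-\sum_j(1-f_j)O_j .
\]
For fixed $j$, realize $\one\{A_t=j\}$ as $\one\{\xi_t\le p_{t,j}\}$, with
$\xi_t$ uniform on $[0,1]$ and independent of the past. Replacing this
indicator by $\one\{\xi_t\le f_j\}$ lowers $G_j$ and raises $G'_j$. It turns
each into a martingale with variance at most $\sigma_j^2$. Thus
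$H_j=(G_j)_-+(G'_j)_+$ has mean at most $2\sigma_j$. Since
$G_j\ge(n_j-f_jT)_+-H_j$ and $2\sum_j(n_j-f_jT)_+=\sum_je_j$,
\[
\ip fD\ \ge\ \zeta\sum_je_j-\sum_jH_j-\sum_j(1-f_j)|O_j| .
\]
By Lemma~\ref{lem:hide}(a) and Hoeffding's lemma,
$\E\exp(8\theta(\pm O_j-\theta n_j))\le1$ for $\theta>0$. So
$\E(|O_j|-\theta n_j)_+\le1/(4\theta)$. With $\theta=(1-f_j)/\sigma_j$ we get
\[
(1-f_j)|O_j|\le\sigma_j+2\gamma_je_j+H'_j,
\qquad H_j'\ge0,\quad \E H'_j\le\sigma_j .
\]
Hence $C\sum_j\cE_j-\ip fD$ is at most $\sum_j(C_2\gamma_j-\zeta)e_j$ plus a
nonnegative variable with mean $O(\sum_j\sigma_j+\zeta W)$, where $C_2\ge1$
is absolute. Choose $C_0=C_2$. Then
$\E\,\Xi=O(\sum_j\sigma_j+\zeta W)$. The proposition follows, because
$\sigma_j=\gamma_j\sigma_j^2\sqrt{2/L_j}$.
\end{proof}

The right choice of $f$ comes from the minimizer in \eqref{eq:Phi}. If
$R\in[0,T]^K$ and the sum in \eqref{eq:Phi} is at most $1/2$, then all
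$b_j$ lie in $[\frac{\ln2}8,T]$. So on $[0,T]^K$, for $\delta<1/2$, the set
$\{\Phi\le\delta\}$ is closed and the infimum is attained on it. The set
$\{\Phi<\delta\}$ is open, since $\Phi$ is an infimum of continuous
functions.

\begin{proof}[Proof of the converse in Theorem~\ref{thm:main}]
Suppose that $R$ is $\delta$-feasible but $\Phi((1+C\eps)R)>\delta$. Move
along the segment from $(1+C\eps)R$ to the vector with all entries
$2\eps^2T$. At that vector, the choice $b_j=\eps^2T/(K-1)$ shows that
$\Phi\le\delta$. The first point $R'$ with $\Phi(R')\le\delta$ therefore
satisfies
\[
\Phi(R')=\delta,\qquad(1+C\eps)R_j\le R_j'\le2\eps^2T .
\]
Let $b$ be a minimizer for $R'$. Put $v_j=R'_j-B_j$, $L_j=8b_jv_j/T$ and
$\delta_j=e^{-L_j}$. Then $\sum_j\delta_j=\delta$ and $L_j\ge\eps^{-2}$.
Stationarity in $b_j$ says that $\delta_jv_j=\sum_{i\ne j}\delta_ib_i$, or
\[
\delta_j(b_j+v_j)=\sum_i\delta_ib_i\qquad\text{for all }j .
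\]
So the numbers $f_j=b_j/(b_j+v_j)$ sum to $1$. For this $f$ we find
\[
\gamma_j=2(b_j+v_j)/T\le8\eps^2,\qquad\gamma_j\sigma_j^2=2f_jv_j ,
\]
and $\gamma_j\delta_j$ does not depend on $j$. Moreover,
\[
\ip f{R'}=\sum_jf_jv_j+\sum_j(1-f_j)b_j=2\sum_jf_jv_j=W>0 .
\]
Proposition~\ref{prop:lower} gives $\ip fR\ge(1-O(\eps))W$, whereas
$(1+C\eps)\ip fR\le W$. This is a contradiction if $C$ is large enough.
\end{proof}

\section{Optimal Bandit Algorithms}\label{sec:upper}

We turn to the upper bounds. For $\lambda>0$ let
\[
g(\lambda)=\sup_{x,y\in(0,1)}\big(\lambda(y-x)-\kl(x,y)\big).
\]
The following facts are proved in Appendix~\ref{apx:g}.

\begin{lemma}\label{lem:g}
For $\ell,\lambda>0$:
\begin{enumerate}
\item[(a)] $\psi(\ell)=\inf_{\lambda>0}(\ell+g(\lambda))/\lambda$;
\item[(b)] $g(\lambda)\le\min\{\lambda,\lambda^2/8\}$;
\item[(c)] $e^x-1-x\le g(\lambda)$ on some closed interval of length $\lambda$;
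\item[(d)] the function $\chi(x)=x^2g(1/x)$ is concave on $(0,\infty)$.
\end{enumerate}
\end{lemma}

\subsection{Optimistic estimates}

An importance-weighted estimate centered at $1/2$ has variance at most
$(1-p)/(4p)$, where $p$ is the sampling probability. For small $p$ it is far
from Gaussian, and keeping $p$ large by forced exploration would spoil the
leading constant. We instead move the center, so that the one tail we need
obeys the Gaussian bound for every $p$.

\begin{lemma}\label{lem:estimate}
Let $p\in(0,1)$, $\beta>0$ and $\lambda=\beta/p$, and let $I$ be Bernoulli
with mean $p$. There are explicit $\kappa,h\in[0,1]$ such that, for every
$r\in[0,1]$, the estimate
\[
u=\kappa+h+\frac{I\,(r-\kappa)}p
\]
satisfies $\E e^{\beta(r-u)}\le1$. Moreover,
\[
ph\le\min\Big\{\frac{\beta(1-p)}8,\ \beta\chi\Big(\frac p\beta\Big)\Big\},
\qquad \Big|\kappa-\frac12\Big|\le\frac\lambda{24}.
\]
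\end{lemma}

\begin{proof}
Let $\Gamma(\theta)=\ln\E e^{\theta(I-p)}$. It is strictly convex, with
minimum $\Gamma(0)=0$. Define $\kappa$ and $h$ by
\[
\Gamma(\lambda\kappa)=\Gamma(\lambda\kappa-\lambda)=\beta h .
\]
Then $\kappa\in[0,1]$, and solving the first equation gives
\[
\kappa=\frac12+\frac{S(p\lambda)-S((1-p)\lambda)}\lambda,\qquad
S(x)=\ln\frac{\sinh(x/2)}{x/2}\in\Big[0,\frac{x^2}{24}\Big].
\]
This proves the bound on $\kappa$. We have
$\beta(r-u)=\lambda(\kappa-r)(I-p)-\beta h$, so $\E e^{\beta(r-u)}\le1$ by
the convexity of $\Gamma$.

By convexity again, $\beta h$ is at most the maximum of $\Gamma$ on any
closed interval of length $\lambda$. Now
$\Gamma''=(p+\Gamma')(1-p-\Gamma')$, so the differential inequality
\[
\Gamma''\le v+a\Gamma'
\]
holds for $(v,a)=(p,1)$, and also for $(v,a)=(p(1-p),1-2p)$. Multiply it by
$e^{-a\theta}$ and integrate from $0$ to bound $\Gamma'$, then integrate
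again. For either sign of $\theta$ this gives
\[
\Gamma(\theta)\le v\,(e^{a\theta}-1-a\theta)/a^2 ,
\]
read as $v\theta^2/2$ if $a=0$. By Lemma~\ref{lem:g}(c),
$\beta h\le v\,g(|a|\lambda)/a^2$, read as $v\lambda^2/8$ if $a=0$.

The first pair $(v,a)$ gives $h\le g(\lambda)/\lambda\le1$, and so
$ph\le\beta\chi(p/\beta)$. The second pair and Lemma~\ref{lem:g}(b) give
$\beta h\le p(1-p)\lambda^2/8$, and so $ph\le\beta(1-p)/8$.
\end{proof}

\subsection{The algorithm}

The parameters are $\alpha_j,\beta_j>0$ and $c_j\in[0,1]$ for each arm.
Put
\[
w_t=\frac{125(2T-t)}{\sqrt T},\qquad
\rho_j=\frac{w_0^2}{\alpha_j}+\sum_{i\ne j}\alpha_i,\qquad X_0=-\rho .
\]
Round $t$ has three steps.
\begin{enumerate}
\item Draw $A_t$ with probabilities $p_{t,j}=w_t^2/(\nu_t-X_{t-1,j})^2$,
where $\nu_t>\max_jX_{t-1,j}$ makes them sum to $1$.
\item Call arm $j$ {\em rare} if $p_{t,j}<1/T$, and then set $u_{t,j}=1$.
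Otherwise let $u_{t,j}$ be the estimate of Lemma~\ref{lem:estimate} with
$p=p_{t,j}$, $\beta=\beta_j$, $I=\one\{A_t=j\}$ and $r=r_{t,j}$.
\item Set $y_t=u_t-c$ and $X_{t,j}=X_{t-1,j}+y_{t,j}-\ip{p_t}{y_t}$.
\end{enumerate}
The weight $w_t$ of the regularizer decreases with time, and this decrease
pays for the variance of the estimates. Below, $\E_t$ conditions on
everything before the draw of $A_t$, including $r_t$.

\begin{lemma}\label{lem:potential}
Against every adversary, $\E\exp(\max_jX_{T,j})\le1$.
\end{lemma}

\begin{proof}
With $p$ ranging over distributions on the arms, let
\[
F_w(X)=\max_p\Big(\ip pX+2w\sum_j(\sqrt{p_j}-p_j)\Big)\ \ge\ \max_jX_j .
\]
We have
$2w(\sqrt p-p)\le2w\sqrt{p(1-p)}\le pw^2/\alpha+(1-p)\alpha$ for
$p\in[0,1]$, and so $F_{w_0}(X_0)\le0$. It suffices to show that
$\exp F_{w_t}(X_t)$ is a supermartingale.

By the AM--GM inequality, for every $\nu>\max_jX_j$,
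\begin{equation}\label{eq:dual}
F_w(X)\le\nu-2w+\sum_j\frac{w^2}{\nu-X_j}.
\end{equation}
Equality holds for $(w,X,\nu)=(w_t,X_{t-1},\nu_t)$, with maximizer $p=p_t$.
Let $s=\sum_{j:p_j\le1/2}\sqrt{p_j}$. Then
$\sum_j(\sqrt{p_j}-p_j)\ge s/4$. Using $p$ as a candidate in $F_{w_{t-1}}$
gives
\begin{equation}\label{eq:drift}
F_{w_t}(X_{t-1})\le F_{w_{t-1}}(X_{t-1})-2s/\sqrt T .
\end{equation}

If some arm $k$ has $p_k>1/2$, let $\mu=y_{t,k}\in[-3,4]$. Otherwise let
$\mu=0$. Put $x_j=y_{t,j}-\mu$ and $Z_j=\nu_t-X_{t-1,j}=w_t/\sqrt{p_j}$.
If $j=A_t$ and $j$ is not rare, then $|x_j|\le6/p_j\le6\sqrt{T/p_j}$. For
all other $j$ we have $|x_j|\le5$. In particular $|x_j|\le Z_j/2$, and hence
\[
\frac{w_t^2}{Z_j-x_j}\le\frac{w_t^2}{Z_j}+p_jx_j+\frac{2p_jx_j^2}{Z_j}.
\]
Applying \eqref{eq:dual} to $X_t$ with $\nu=\nu_t+\mu-\ip p{y_t}$, we get
\[
F_{w_t}(X_t)\le F_{w_t}(X_{t-1})+\xi,\qquad
\xi=\frac2{w_t}\sum_{j:p_j\le1/2}p_j^{3/2}x_j^2 .
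\]
The bounds on $x_j$ give $\xi\le2(25+36\sqrt T)/w_t\le1$ and
$\E_t\xi\le122s/w_t\le s/\sqrt T$. So
$\E_te^\xi\le1+2\E_t\xi\le e^{2s/\sqrt T}$. Together with \eqref{eq:drift},
this is the supermartingale property.
\end{proof}

We now express the regret through $X_T$. For an arm that is not rare, let
$\kappa_{t,j}$ and $h_{t,j}$ be the numbers of Lemma~\ref{lem:estimate}.
For a rare arm set $\kappa_{t,j}=r_{t,j}$ and $h_{t,j}=1-r_{t,j}$, for the
analysis only. Whichever arm is pulled,
\[
\ip{p_t}{u_t}-r_{t,A_t}=\ip{p_t}{h_t}+M_t,\qquad
M_t=\ip{p_t}{\kappa_t}-\kappa_{t,A_t}.
\]
Note that $\E_tM_t=0$ and $|M_t|\le1$. Let $Y_j=\sum_t(r_{t,j}-u_{t,j})$.
By Lemma~\ref{lem:estimate}, $\E e^{\beta_jY_j}\le1$. From the definition
of $X_T$,
\begin{equation}\label{eq:identity}
\Reg_j=Y_j+X_{T,j}+\rho_j+Tc_j+\sum_t\big(\ip{p_t}{h_t-c}+M_t\big).
\end{equation}
The rare arms contribute at most $K/T$ to $\ip{p_t}{h_t}$.

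\subsection{Regret bounds}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:value}]
Since $V\le T$, we may assume $T\ge K$. Fix $\lambda>0$. Take $c=0$,
$\beta_j=\beta=\lambda/K$ and $\alpha_j=w_0/\sqrt K$, so that
$\rho_j=O(\sqrt{KT})$. By Lemma~\ref{lem:estimate} and the concavity of
$\chi$,
\[
\ip{p_t}{h_t}\le\beta\sum_j\chi\Big(\frac{p_{t,j}}\beta\Big)+\frac KT
\le\beta K\chi\Big(\frac1\lambda\Big)+\frac KT
=\frac{g(\lambda)}\lambda+\frac KT .
\]
By Jensen's inequality, $\E\max_jY_j\le(\ln K)/\beta$ and
$\E\max_jX_{T,j}\le0$. So \eqref{eq:identity} gives
\[
\E\max_j\Reg_j\le T\cdot\frac{K\ln K/T+g(\lambda)}\lambda+O(\sqrt{KT}).
\]
Take the infimum over $\lambda$ and use Lemma~\ref{lem:g}(a).
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\eps\le1/2$, $b_j>0$, $L_j\ge\eps^{-2}$ and $\delta=\sum_je^{-L_j}<1$.
Suppose that $R_j=B_j+TL_j/(8b_j)$ is at most $\eps^2T$ for every $j$. Then
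$(1+C\eps)R$ is $\delta$-feasible.
\end{proposition}

\begin{proof}
Take $\beta_j=8b_j/T$, $\alpha_j=\eps b_j$ and $c_j=(1+\eps)B_j/T$. Let
$Q_t=\sum_j\beta_j(1-p_{t,j})/8$. Then
\[
\ip{p_t}c=(1+\eps)Q_t,\qquad\ip{p_t}{h_t}\le Q_t+K/T .
\]
For an arm that is not rare,
$(\kappa_{t,j}-\frac12)^2\le\beta_j/(48p_{t,j})$. Hence
\[
\E_tM_t^2=\sum_{i<j}p_{t,i}p_{t,j}(\kappa_{t,i}-\kappa_{t,j})^2
\le2\sum_jp_{t,j}(1-p_{t,j})\big(\kappa_{t,j}-\tfrac12\big)^2\le Q_t+\frac KT ,
\]
and so $\E_te^{\eps M_t}\le\exp(\eps^2(Q_t+K/T))$. By Markov's inequality,
each of the following three statements fails with probability at most
$\delta/3$:
\begin{gather*}
Y_j\le\frac{L_j+\ln3}{\beta_j}\ \text{ for all }j;\qquad\qquad
\max_jX_{T,j}\le\ln\frac3\delta;\\
\sum_tM_t\le\eps\sum_tQ_t+K+\frac1\eps\ln\frac3\delta .
\end{gather*}
Suppose they all hold. Since $\ln(1/\delta)\le L_j$, identity
\eqref{eq:identity} gives
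\[
\Reg_j\le R_j+O\Big(\eps B_j+\frac T{\eps b_j}+\frac{L_j}\eps+K\Big).
\]
The first two error terms are $O(\eps R_j)$, the second because
$L_j\ge\eps^{-2}$. For the third, $b_j\le\eps^2T$ gives
$R_j\ge L_j/(8\eps^2)$. For the fourth, $R_i\le\eps^2T$ gives
$b_i\ge1/(8\eps^2)$ for all $i$, so $R_j\ge(K-1)/(8\eps^2)$.
\end{proof}

If $\Phi(R)\le\delta$ in Theorem~\ref{thm:main}, let $b$ be a minimizer in
\eqref{eq:Phi} and put $L_j=8b_j(R_j-B_j)/T$. Then
$\sum_je^{-L_j}\le\delta$, and so $L_j\ge\eps^{-2}$.
Proposition~\ref{prop:upper} gives the forward direction, which completes
the proof of Theorem~\ref{thm:main}. Corollary~\ref{cor:two} and
Theorem~\ref{thm:quantile} are derived in Appendix~\ref{apx:cases}.

\appendix

\section{The Pinsker Curve and Its Conjugate}\label{apx:g}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
The program that defines $\psi(\ell)$ is convex, and $x=y$ is strictly
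feasible. Part (a) is Lagrange duality with multiplier $1/\lambda$.

Maximizing over $x$ first,
\[
g(\lambda)=\sup_{y\in(0,1)}\big(\lambda y+\ln(1-y+ye^{-\lambda})\big).
\]
This is at most $\lambda$, and at most $\lambda^2/8$ by Hoeffding's lemma,
which proves (b).

Let $s=\lambda/(1-e^{-\lambda})$. The supremum is attained at
$y=(s-1)/\lambda$, and so
\[
g(\lambda)=s-1-\ln s=G(\lambda/2),\qquad
G(t)=t\coth t-1+\ln\frac{\sinh t}t .
\]
Since $se^{-\lambda}=s-\lambda$, the convex function $e^x-1-x$ equals
$g(\lambda)$ at both $x=\ln s$ and $x=\ln s-\lambda$. This proves (c).

For (d), we have
$\chi''(1/\lambda)=2g(\lambda)-2\lambda g'(\lambda)+\lambda^2g''(\lambda)$.
The right side tends to $0$ as $\lambda\to0$, and its derivative is
$\lambda^2g'''(\lambda)$. So it suffices to show that $G'''\le0$ on
$(0,\infty)$. Differentiation gives
\[
-\tfrac12\sinh^4t\cdot G'''(t)=\frac{\sinh^4t}{t^3}+2t+t\cosh2t-2\sinh2t .
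\]
The right side is nonnegative, because $\sinh^4t/t^3\ge t+\frac23t^3$ and
\[
t\cosh2t-2\sinh2t=\sum_{k\ge0}\frac{4^k(2k-3)}{(2k+1)!}\,t^{2k+1}
\ge-3t-\tfrac23t^3 .\qedhere
\]
\end{proof}

\section{Two Arms and Equal Regrets}\label{apx:cases}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Let $K=2$ and $L=2R_1R_2/T$. The choice $b=(R_2/2,R_1/2)$ gives
$\Phi(R)\le2e^{-L}$. For any $b$, let $L_1=8b_1(R_1-b_2)/T$ and
$L_2=8b_2(R_2-b_1)/T$. If both are positive, then
\[
L_1L_2=\frac{64}{T^2}\,b_1(R_2-b_1)\,b_2(R_1-b_2)\le L^2 .
\]
So in all cases $\min\{L_1,L_2\}\le L$, and $\Phi(R)\ge e^{-L}$. Now apply
Theorem~\ref{thm:main}: the forward direction to $R/(1+C\eps)$, and the
converse to $R$. The factor $2$ is absorbed, since
$\ln2\le\eps^2\ln(1/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantile}]
Let $L_j=L=\ln(K/\delta)$ and $R^*=\sqrt{(K-1)TL/2}\le\eps^2T$. For the
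upper bound, apply Proposition~\ref{prop:upper} with $b_j=R^*/(2(K-1))$,
for which $R_j=R^*$. For the lower bound, apply
Proposition~\ref{prop:lower} with $f_j=1/K$, for which $W=R^*$ and
$\gamma_j\le\sqrt{KL/T}\le\eps^2$.
\end{proof}

\end{document}
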